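# Dimension-Free Fast Rates for VAEs on Bounded Data: A Role of the Self-Selected Latent Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for variational autoencoders (VAEs) usually concern the reconstruction loss and charge for the complexity of at least one network. We study the full objective when neither network is restricted. We assume that the data and the decoder outputs lie in a ball of radius $R$ in any dimension, that the loss is the squared error plus $\beta$ times the KL term, and that test points are encoded by the exact posterior. Put $r^2=2R^2/\beta$. We prove that the outputs of every optimal decoder lie in an analytic set of dimension at most $\kappa=\max\{0,\lfloor r^2\rfloor-1\}$. For a global minimizer of the training loss, the expected generalization gap and excess test loss are at most $C(\log n)^\kappa/n$, where $C$ is not explicit but depends on $r$ alone. This rate is minimax optimal over dimensions and distributions, except possibly by one logarithm when $r^2\ge2$ is an integer. The proof uses Morse theory to limit the latent dimension, and Weierstrass division to turn this limit into a uniform statistical bound.

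## 1. Introduction

A VAE (Kingma & Welling, 2014) is trained by balancing reconstruction against the information carried by its latent variables (LVs). With flexible networks, the decoder can represent any distribution of outputs, including the empirical distribution of the training set. Any protection against overfitting must then come from the objective itself. It is natural to ask how strong this protection is, and which property of the LVs measures it.

Futami & Fujisawa (2025; 2026) approached this question through information-theoretic (IT) analysis. For data of bounded diameter, their bounds on the reconstruction gap involve the encoder and the LVs but not the decoder. To obtain a rate, their analysis of continuous LVs restricts the complexity of the encoder and arrives at $\sqrt{\log n/n}$. They leave the full evidence lower bound (ELBO) as an open direction.

When both networks are unrestricted, maximizing the ELBO amounts to nonparametric maximum likelihood estimation (NPMLE) of a Gaussian location mixture. Rates close to $1/n$ are known for that problem, but they contain a power of $\log n$ that grows with the ambient dimension $d$ (Saha & Guntuboyina, 2020; Ghosh et al., 2026). They also assume that the data come from a Gaussian mixture, which bounded data never do.

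*Table 1. Comparison with earlier guarantees. The rows concern different losses or data assumptions.*

| Study | Quantity | Restriction on the networks | Rate |
|---|---|---|---|
| Futami & Fujisawa (2026) | Reconstruction gap, bounded data | Information and covering conditions on the encoder | $\sqrt{\log n/n}$ |
| Saha & Guntuboyina (2020) | Squared Hellinger risk, mixture data with bounded means | None | $(\log n)^{d+1}/n$ |
| **This work** | **Full objective with exact posterior, bounded data** | **None** | $(\log n)^{\kappa}/n$, **uniformly in** $d$ |

We show that the ambient dimension can be replaced by a latent dimension that the objective selects. Throughout, the data lie in a ball of radius $R$, the decoder variance is fixed, and $r^2=2R^2/\beta$. We make three contributions.

First, we prove a **dimension-free fast rate** (Theorem 2). The generalization gap of the globally trained VAE, evaluated with its exact posterior, is at most $C(r)(\log n)^\kappa/n$ with $\kappa=\max\{0,\lfloor r^2\rfloor-1\}$.

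Second, we identify the exponent as a bound on the **self-selected latent dimension** (Theorem 3). Optimal decoders take values in a set of dimension at most $\kappa$. For a fixed distribution, the actual dimension of that set can replace $\kappa$ in the rate.

Third, we prove a **matching lower bound** for every non-integer $r^2$ and every $r^2<2$ (Theorem 4). The minimax rate is therefore a staircase: $1/n$ for $r^2<2$, then $(\log n)/n$ for $2<r^2<3$, then $(\log n)^2/n$ for $3<r^2<4$, and so on.

## 2. Background

We define the model in Section 2.1 and the errors in Section 2.2. Section 2.3 recalls the optimality condition on which the analysis rests.

**Notations:** We write $\|\cdot\|$ for Euclidean, Hermitian and Hilbert norms. The product $x\cdot y=\sum_i x_iy_i$ is bilinear, also for complex vectors. The probability measures on $B$ are denoted by $\mathcal P(B)$, and $g\#p$ is a pushforward. Unless stated otherwise, $c,C>0$ depend only on $r$ and may change between lines.

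### 2.1. Variational Autoencoder

A VAE $w=(p,q,g)$ consists of a prior $p$ on a latent space, an encoder $q(\cdot\mid x)$, and a measurable decoder $g$ with values in $\mathbb R^d$. Its loss at $x$ is $\mathbb E_{q(\cdot\mid x)}\|x-g(Z)\|^2+\beta\,\mathrm{KL}(q(\cdot\mid x)\|p)$.

**Assumption 1.** *The data and the decoder outputs lie in a fixed closed ball of radius $R>0$.*

By Jung's theorem, a data space of diameter at most $\Delta^{1/2}$, as in Futami & Fujisawa (2026), satisfies this with $R^2=\Delta/2$.

We center the ball, multiply vectors by $\sqrt{2/\beta}$, and divide the loss by $\beta$. The ball becomes $B=\{x:\|x\|\le r\}$ with $r^2=2R^2/\beta$, and the loss becomes
$$\ell_{\rm vae}(x,w)=\tfrac12\mathbb E_{q(\cdot\mid x)}\|x-g(Z)\|^2+\mathrm{KL}(q(\cdot\mid x)\|p).$$
Let $\mu_w=g\#p$ be the law of the decoder output. The Gibbs variational principle gives
$$\ell_{\rm vae}(x,w)\ \ge\ \ell(x,\mu_w),\qquad \ell(x,\mu):=-\log\int e^{-\|x-y\|^2/2}\mu(dy),\tag{1}$$
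with equality when $q$ is the exact posterior. Up to a constant, $\ell$ is the negative log-likelihood.

Every $\mu\in\mathcal P(B)$ is the pushforward of a standard Gaussian prior by some measurable decoder. Training over all encoders and decoders is thus minimization over $\mathcal P(B)$.

### 2.2. Generalization Based on the Full Objective

Let $X_1,\dots,X_n$ be i.i.d. from a distribution $\mathcal D$ on $B$, with $n\ge2$. Put
$$L(\mu)=\mathbb E_{\mathcal D}\,\ell(X,\mu),\qquad L_n(\mu)=\frac1n\sum_{i=1}^n\ell(X_i,\mu).$$
Let $\mu^*$ minimize $L$, and let $\hat\mu$ be any measurable choice of minimizer of $L_n$. Define
$$\mathcal E(\mu)=L(\mu)-L(\mu^*),\qquad \mathcal E_n(\mu)=L_n(\mu)-L_n(\mu^*),$$
$$\mathrm{gen}(n,\mathcal D)=\mathbb E\,[L(\hat\mu)-L_n(\hat\mu)].$$
The last quantity is the gap between the test and training objectives of the globally trained VAE, including the KL term.

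### 2.3. The Latent Set

Write $k(x,y)=e^{x\cdot y-y\cdot y/2}$, $f_\mu(x)=\int k(x,y)\mu(dy)$ and $f^*=f_{\mu^*}$. Then $\ell(x,\mu)=\|x\|^2/2-\log f_\mu(x)$. Define the potential
$$V(y)=-\log\mathbb E_{\mathcal D}\frac{k(X,y)}{f^*(X)}.$$
It measures the first-order cost of letting the decoder output $y$. The following condition is classical, and Appendix A recalls its proof.

**Theorem 1** (Lindsay, 1983). *Under Assumption 1, a minimizer $\mu^*$ exists, $f^*$ is unique $\mathcal D$-almost everywhere, and $V\ge0$ on $\mathbb R^d$. Every minimizer is supported on $\mathcal M:=\{V=0\}\subset B$.*

We call $\mathcal M$ the *latent set*. It is a compact real-analytic set. Its dimension $d_*(\mathcal D)$ is the largest dimension of a submanifold that it contains.

**Motivation for our approach:** The functions $k(\cdot,y)$, $y\in B$, span more directions as $d$ grows, so counting all of them cannot give a dimension-free rate. A good decoder, however, puts little mass where $V$ is large. It is enough to count the directions that occur near $\mathcal M$.

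## 3. Analysis of VAEs

We state the upper bounds in Section 3.1, explain their proof in Section 3.2, and give the lower bound in Section 3.3. From now on,
$$m=\max\{1,\lfloor r^2\rfloor\},\qquad \kappa=m-1.$$

### 3.1. The Role of the Latent Dimension in Generalization

**Theorem 2.** *Under Assumption 1, there is a constant $C$ depending only on $r$ with the following property. For every $d$, $\mathcal D$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $\mu\in\mathcal P(B)$ satisfy*
$$|\mathcal E(\mu)-\mathcal E_n(\mu)|\le\tfrac12\mathcal E(\mu)+C\,\frac{(\log n)^\kappa+\log(2/\delta)}{n}.\tag{2}$$
*In particular,*
$$0\le\mathbb E\,\mathcal E(\hat\mu)\le\mathrm{gen}(n,\mathcal D)\le C\,\frac{(\log n)^\kappa}{n}.$$

The bound contains no term for the encoder, the decoder, the prior, or the nominal number of LVs. The next result shows what the exponent measures.

**Theorem 3.** *Under Assumption 1, $d_*(\mathcal D)\le\kappa$. Moreover, Theorem 2 holds with $d_*(\mathcal D)$ in place of $\kappa$ if $C$ is allowed to depend on $\mathcal D$.*

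The proofs are in Appendices B and C. A distribution with a finite latent set has gap $O(1/n)$, and each latent dimension costs at most one logarithm. The dimension bound also applies to the empirical distribution, and hence to the outputs of the globally trained decoder.

### 3.2. Reduction-and-Filling Argument

Let $\mathcal H=\bigoplus_{j\ge0}(\mathbb R^d)^{\otimes j}$, and define
$$e(x)=\bigoplus_{j\ge0}\frac{x^{\otimes j}}{\sqrt{j!}},\qquad \Phi(y)=e^{-y\cdot y/2}\,e(y).$$
Then $k(x,y)=\langle e(x),\Phi(y)\rangle$. Our main technical result says that the features of inexpensive outputs lie close to a small subspace.

**Proposition 1.** *Under Assumption 1, for every $d$, $\mathcal D$ and integer $N\ge1$, there is a subspace $E\subset\mathcal H$ with $\dim E\le CN^\kappa$ such that*
$$\mathrm{dist}(\Phi(y),E)\le C\big(\sqrt{V(y)}+2^{-N}\big)\qquad\text{for all }y\in B.\tag{3}$$

**Key technical challenges.** Local curvature bounds the latent dimension only by $m$, and removing the last dimension takes a global argument. In addition, the dimension of a real zero set is unstable under perturbation, since a point can open into a sphere. A bound on $d_*(\mathcal D)$ therefore does not by itself give constants that are uniform in $\mathcal D$.

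**Proof outline. Step 1 (Curvature budget):** The Hessian of $V$ is the identity minus a covariance matrix of trace at most $r^2$. Each direction of nonpositive curvature uses at least one unit of this trace. There are thus at most $m$ such directions at any point.

**Step 2 (Reduction):** We minimize $V$ over all but a bounded number of principal directions. The reduced potentials belong to a compact family of analytic functions that does not depend on $d$.

**Step 3 (Filling):** By analyticity, an $m$-dimensional piece of minimizers would extend to a closed manifold. Filling this manifold in requires a point with $m+1$ directions of negative curvature, which Step 1 forbids. For $m=1$, the picture is a circular valley, which must surround a hill.

**Step 4 (Division):** Locally, the low values of the potential follow an $m$-dimensional graph. By Step 3, the potential does not vanish identically on it. Dividing $\Phi$ by the potential leaves finitely many analytic functions of $m-1$ variables, whose Taylor coefficients span $E$.

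**Step 5 (Localization):** The excess loss controls $\int V\,d\mu$. With (3), this makes the problem behave like one with $\dim E$ parameters.

### 3.3. Optimality of the Rate

Put $\kappa_-=\max\{0,\lceil r^2\rceil-2\}$. This equals $\kappa$ unless $r^2\ge2$ is an integer, in which case it equals $\kappa-1$.

**Theorem 4.** *For every $r>0$ and $n\ge2$, there is a dimension $d\le C(\log n)^{\kappa_-}$ with the following property. For every possibly randomized algorithm that maps $n$ samples to a probability measure $\tilde\mu$ on $\mathbb R^d$, some $\mathcal D$ on $B$ satisfies*
$$\mathbb E\,\mathcal E(\tilde\mu)\ge c\,\frac{(\log n)^{\kappa_-}}{n}.$$

The proof is in Appendix D. Together with Theorem 2, it gives, whenever $r^2\notin\{2,3,\dots\}$,
$$\sup_d\ \inf_{\tilde\mu}\ \sup_{\mathcal D}\ \mathbb E\,\mathcal E(\tilde\mu)\ \asymp\ \sup_{d,\mathcal D}\ \mathrm{gen}(n,\mathcal D)\ \asymp\ \frac{(\log n)^\kappa}{n}.$$

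For $r^2>2$, the hard distributions lie on a sphere of dimension $\kappa_-$ that is bent into many additional coordinates. Their latent sets contain a sphere of the same dimension, so the dimension bound in Theorem 3 is attained when $\kappa_-=\kappa$. The bending keeps the spectrum of the encoder from decaying faster than geometrically, which avoids a loss of $\log\log n$ factors.

## 4. Analysis of Hierarchical and Constrained VAEs

Inequality (2) is uniform in $\mu$, so it also applies to models that cannot reach the unrestricted optimum. These include VAEs with Gaussian encoders. They also include hierarchical VAEs with the same fixed-variance output layer, for which $Z$ collects all stochastic layers and $p,q$ are joint distributions.

**Corollary 1.** *Let $\mathcal W$ be any fixed family of VAEs satisfying Assumption 1. Let $\hat w$ minimize the average training loss $\ell_{\rm vae}$ over $\mathcal W$ up to an error $\eta\ge0$. Then*
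$$\mathbb E\,\mathcal E(\mu_{\hat w})\le2\inf_{w\in\mathcal W}\big\{\mathbb E_{\mathcal D}\ell_{\rm vae}(X,w)-L(\mu^*)\big\}+2\eta+C\,\frac{(\log n)^\kappa}{n}.$$

The proof is in Appendix C. In this guarantee for the test log-likelihood, the architecture enters only through its approximation and optimization errors. No estimation term accumulates with depth.

## 5. Analysis for Data Generation

Generation draws LVs from the prior, whereas reconstruction draws them from the encoder. To compare the two, let $X\sim\mathcal D$ and draw $Y$ from the exact posterior $k(X,y)\mu(dy)/f_\mu(X)$. Write $\bar\mu$ for the law of $Y$.

**Corollary 2.** *Under Assumption 1, the following hold.*

*(a) For $\mu=\hat\mu$, we have $\mathbb E\,\mathrm{KL}(\bar\mu\|\hat\mu)\le C(\log n)^\kappa/n$ and*
$$\mathbb E\,W_2^2(\mathcal D,\hat\mu)\le\mathbb E\|X-Y\|^2+C\sqrt{(\log n)^\kappa/n}.$$

*(b) For each $\varepsilon\in(0,1/2]$, some $\mu$ with at most $C(\log(1/\varepsilon))^\kappa$ atoms satisfies $\sup_{x\in B}|\ell(x,\mu)-\ell(x,\mu^*)|\le\varepsilon$.*

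The proof is in Appendix C. Part (a) bounds the squared 2-Wasserstein distance by the test reconstruction loss and a vanishing term. Part (b) shows that a polylogarithmic codebook, with a stochastic encoder, reproduces the loss of the optimal continuous model in any dimension.

## 6. Discussion and Related Work

Futami & Fujisawa (2026) posed the question that motivates this paper, and we keep their bounded-data setting. Their bounds, like those of Chérief-Abdellatif et al. (2022), evaluate reconstruction with the learned encoder. Ours evaluate the full objective with the exact posterior, so neither result implies the other. The view of unrestricted VAEs as rate–distortion solutions appears in Alemi et al. (2018) and Rezende & Viola (2018).

The closest statistical work concerns the NPMLE. Besides the risk bounds cited in Section 1, Polyanskiy & Wu (2020) showed that it has logarithmically many atoms in one dimension. Han, Shen & Wu (2026) established self-regularization in every fixed dimension, with an exponent that grows with $d$. Earlier, Rose (1994) used analyticity to prove discreteness of optimal scalar reproductions and related their phase transitions to conditional variances. Our Step 1 is that covariance calculation. Our contribution is the dimension-free exponent and its optimality.

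Yang et al. (2023) estimate the same rate–distortion functional at rate $n^{-1/2}$, with dimension-dependent constants. Rigollet & Stromme (2022) obtain dimension-free parametric rates for entropic optimal transport, where both marginals are prescribed. In our problem one marginal is learned without restriction. For hard quantization with a fixed number of centers, at least three, the worst-case excess loss is of order $n^{-1/2}$ (Bartlett et al., 1998).

Our tools are classical. Step 2 is a Lyapunov–Schmidt reduction. Deducing the vanishing of homology from a bound on the Morse index goes back to Andreotti & Frankel (1959). Step 5 follows Bartlett et al. (2005), and Corollary 2(a) uses the decomposition of Hoffman & Johnson (2016).

## 7. Conclusion and Limitations

For bounded data and a fixed decoder variance, the VAE objective limits its own latent dimension. This limit sets the power of $\log n$ in the worst-case generalization rate, whatever the ambient dimension.

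Four limitations remain. First, the constant $C(r)$ comes from a compactness argument. The results describe the dependence on $n$ for fixed $r$ and do not give numerical certificates. Second, we do not bound the additional test loss caused by an amortized encoder. Third, one logarithm separates the upper and lower bounds when $r^2\in\{2,3,\dots\}$. Finally, we do not treat unbounded data, learned decoder variances, or the cost of optimization.

## A. Proof of Theorem 1 and Basic Estimates

For $x,y\in B$,
$$e^{-3r^2/2}\le k(x,y)\le e^{r^2/2}.\tag{4}$$
Hence $L$ is weakly continuous on the compact set $\mathcal P(B)$ and has a minimizer. Strict concavity of the logarithm gives the uniqueness of $f^*$.

For $y\in B$, the right derivative of $L((1-t)\mu^*+t\delta_y)$ at $t=0$ is $1-e^{-V(y)}$. Thus $V\ge0$ on $B$. Projecting $y$ onto $B$ does not decrease $k(x,y)$ for $x\in B$, so $V\ge0$ everywhere. The same projection shows that $\mu^*$ is optimal among all probability measures on $\mathbb R^d$. Since $\int e^{-V}d\mu^*=1$, the measure $\mu^*$ is supported on $\mathcal M$.

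Let $\mathcal D_y$ be the probability measure proportional to $e^{x\cdot y}\mathcal D(dx)/f^*(x)$. Differentiation gives
$$\nabla V(y)=y-\mathbb E_{\mathcal D_y}X,\qquad \nabla^2V(y)=I-\mathrm{Cov}_{\mathcal D_y}(X).\tag{5}$$
Zeros of $V$ are critical points, so $\mathcal M\subset B$. This proves Theorem 1. $\square$

**Lemma 1.** *For $\mu\in\mathcal P(B)$, we have $\mathcal E(\mu)\ge c\int V\,d\mu+c\|f_\mu-f^*\|_{L^2(\mathcal D)}^2$.*

*Proof.* By (4), the ratio $\xi=f_\mu/f^*$ lies in $[e^{-2r^2},e^{2r^2}]$. On this interval, $-\log\xi\ge1-\xi+c(1-\xi)^2$. Moreover, $\mathbb E_{\mathcal D}(1-\xi)=\int(1-e^{-V})d\mu$, and $0\le V\le2r^2$ on $B$. $\square$

We also record the properties of the feature maps. For $x\in B$, we have $\|e(x)\|\le e^{r^2/2}$. The map $\Phi$ extends to an entire map into the complexification of $\mathcal H$, with $\|\Phi(y)\|=e^{\|\mathrm{Im}\,y\|^2}$. For real $y,y'$,
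$$\|\Phi(y)-\Phi(y')\|^2=2-2e^{-\|y-y'\|^2/2}\le\|y-y'\|^2.\tag{6}$$

## B. Proof of Proposition 1

Put $\gamma=1-r^2/(m+1)>0$. The covariance in (5) has trace at most $r^2$, so its $(m+1)$-th largest eigenvalue is at most $1-\gamma$. Therefore, at every real $y$,
$$\nabla^2V(y)\succeq\gamma I\quad\text{on a subspace of codimension at most }m.\tag{7}$$

### B.1. Reduction to a compact family

We will choose an integer $a\ge m+1$ depending only on $r$. We may assume $d\ge a$. Indeed, appending zero coordinates to the data leaves $\mu^*$ optimal and replaces $V(y)$ by $V(y)+\|y'\|^2/2$.

Let $A\cong\mathbb R^a$ be spanned by the top $a$ eigenvectors of $\mathbb E_{\mathcal D}XX^\top$, and let $\Pi$ be the projection onto $A^\perp$. The trace of this matrix is at most $r^2$. Hence every complex unit vector $\xi$ orthogonal to $A$ satisfies
$$\mathbb E_{\mathcal D}|\xi\cdot X|\le r/\sqrt a.\tag{8}$$

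Consider complex $y$ with $\|\mathrm{Re}\,y\|\le6r$ and $\|\mathrm{Im}\,y\|\le1/r$. Then $|\mathrm{Im}(x\cdot y)|\le1$ for $x\in B$, so $\mathrm{Re}\,\mathbb E_{\mathcal D}[e^{X\cdot y}/f^*(X)]\ge c$. On this region, $V$ has a holomorphic extension bounded by some $C_0(r)$. The complex measure $\mathcal D_y$ has density of modulus at most some $C_1(r)$ with respect to $\mathcal D$.

Set $T(y)=\Pi\int x\,\mathcal D_y(dx)$. Its derivative is $\Pi$ times the covariance of $\mathcal D_y$. By (8),
$$\|T(y)\|\le\frac{C_1r}{\sqrt a},\qquad \|DT(y)\|_{\rm op}\le\frac{(C_1+C_1^2)r^2}{\sqrt a}.$$
Choose $a$ so that these bounds are at most $\tau:=\min\{r,1/(2r)\}$ and $1/2$, respectively. Let
$$\Omega=\{u\in\mathbb C^a:\ \|\mathrm{Re}\,u\|<5r,\ \|\mathrm{Im}\,u\|<1/(2r)\}.$$

For $u\in\Omega$, the map $z\mapsto T(u+z)$ is a $\frac12$-contraction of the closed ball of radius $\tau$ in the complexification of $A^\perp$. Its fixed point $z(u)$ is a uniform limit of holomorphic iterates. It is therefore holomorphic, and it is real for real $u$. Define
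$$v(u)=V(u+z(u)),\qquad F(u)=\Phi(u+z(u)).$$
Both are holomorphic on $\Omega$ and bounded by constants depending only on $r$.

For real $u\in\Omega$, the function $z\mapsto V(u+z)$ is $\frac12$-strongly convex on $\{z\in A^\perp:\|z\|\le r\}$. Its gradient vanishes at $z(u)$. Thus, on this ball,
$$V(u+z)\ge v(u)+\tfrac14\|z-z(u)\|^2.\tag{9}$$

At every real $u\in\Omega$, the function $v$ has three properties:

- **(V1)** $v(u)\ge0$.
- **(V2)** $\|\nabla v(u)-u\|\le r$.
- **(V3)** The $(m+1)$-th smallest eigenvalue of $\nabla^2v(u)$ is at least $\gamma$.

To check (V2) and (V3), note that $\Pi\nabla V=0$ at $u+z(u)$. Hence $\nabla v=(I-\Pi)\nabla V$, and (5) gives (V2). For the same reason, $\nabla^2v=J^\top(\nabla^2V)J$ with $J=I+Dz(u)$. Since $\|J\xi\|\ge\|\xi\|$, pulling back the subspace in (7) gives (V3).

Let $\mathcal V$ be the set of all holomorphic functions on $\Omega$ that are bounded by $C_0$ and satisfy (V1)–(V3). These conditions are closed under locally uniform convergence. By Montel's theorem, $\mathcal V$ is compact in that topology. It depends only on $r$.

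### B.2. The zero set has no piece of dimension $m$

For $v\in\mathcal V$, let $M_v$ be its real zero set. By (V1), every zero is a critical point. By (V2), $M_v$ is therefore a compact subset of $B_A:=\{u\in\mathbb R^a:\|u\|\le r\}$.

**Local form.** Fix $v_0\in\mathcal V$ and $u_0\in M_{v_0}$. Choose real orthonormal coordinates $(s,t)\in\mathbb R^m\times\mathbb R^{a-m}$ centered at $u_0$ such that $H:=\partial_t^2v_0(u_0)\succeq\gamma I$.

Choose a small $\rho_1$, and then a small $\rho_0$ and a small neighborhood of $v_0$. For every $v$ in this neighborhood and every complex $s$ with $\|s\|<\rho_0$, the map $t\mapsto t-H^{-1}\partial_tv(s,t)$ is then a $\frac12$-contraction of $\{\|t\|\le\rho_1\}$ into its interior. We may also arrange that the box $Q=\{\|s\|<\rho_0,\|t\|<\rho_1\}$ has closure in $\Omega$, and that $\partial_t^2v\succeq(\gamma/2)I$ at its real points.

Consequently, the solutions of $\partial_tv=0$ in $Q$ form a holomorphic graph $t=t_v(s)$ over $\{\|s\|<\rho_0\}$. This graph is real for real $s$, and $t_v\to t_{v_0}$ uniformly as $v\to v_0$. Put $h_v(s)=v(s,t_v(s))$. At real points of $Q$,
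$$v(s,t)\ge h_v(s)+\tfrac\gamma4\|t-t_v(s)\|^2,\qquad h_v(s)\ge0.\tag{10}$$

**Lemma 2.** *For $v\in\mathcal V$, the set $M_v$ contains no $m$-dimensional submanifold.*

*Proof.* Let $M^0$ be the closure of the union of all $m$-dimensional submanifolds contained in $M_v$. Suppose that $M^0\ne\emptyset$.

*The set $M^0$ is a closed manifold.* Take the local form at a point of $M^0$. The box $Q$ contains an $m$-dimensional submanifold of zeros. By (10), this submanifold lies in the real graph of $t_v$, and so it is open in that graph. Thus $h_v$ vanishes on an open real set, and hence identically.

It follows that $M_v\cap Q$ is the whole real graph and is contained in $M^0$. Therefore $M^0$ is a compact $m$-manifold without boundary, and $M_v\setminus M^0$ is compact.

*Two sublevel sets.* Choose disjoint open sets $O\supset M^0$ and $O'\supset M_v\setminus M^0$, where $O$ is a tubular neighborhood. Since $O$ retracts onto $M^0$, the fundamental class $[M^0]$ is nonzero in $H_m(O\cup O';\mathbb Z_2)$.

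Let $\mathbb B$ be the closed real ball of radius $4r$. Choose $\eta\in(0,r^2/4)$ such that $v\ge3\eta$ on $\mathbb B\setminus(O\cup O')$. By Sard's theorem, there is a vector $\xi$ such that $\tilde v(u)=v(u)+\xi\cdot u$ has only nondegenerate critical points and $|\tilde v-v|<\eta$ on $\mathbb B$. The Hessian is unchanged, so by (V3) every critical point has index at most $m$.

Choose regular values $c_1\in(\eta,2\eta)$ and $c_2\in(v(0)+2r^2,v(0)+3r^2)$, and set $W_i=\{u\in\mathbb B:\tilde v(u)\le c_i\}$. Then $M^0\subset W_1\subset O\cup O'$. Hence $[M^0]\ne0$ in $H_m(W_1;\mathbb Z_2)$.

Integrating (V2) gives $|v(u)-v(0)-\|u\|^2/2|\le r\|u\|$. Thus $v\le v(0)+\frac32r^2$ on $B_A$, and $v\ge v(0)+4r^2$ on $\partial\mathbb B$. So $W_2$ contains $B_A$ and is compact in the interior of $\mathbb B$.

*The contradiction.* We use the basic theorem of Morse theory (Milnor, 1963, §3). If the region between two regular levels is compact and its critical points are nondegenerate, then the upper sublevel set is obtained from the lower one, up to homotopy, by attaching one cell for each critical point. The dimension of the cell is the index of the point.

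Here all cells have dimension at most $m$. Hence $H_{m+1}(W_2,W_1;\mathbb Z_2)=0$, and $H_m(W_1;\mathbb Z_2)\to H_m(W_2;\mathbb Z_2)$ is injective. But $M^0\subset B_A\subset W_2$, and $H_m(B_A;\mathbb Z_2)=0$ because $m\ge1$. So $[M^0]$ maps to zero, a contradiction. $\square$

### B.3. Uniform Weierstrass division

**Lemma 3.** *Let $v\in\mathcal V$, let $N\ge1$ be an integer, and let $F$ be a holomorphic map from $\Omega$ to a complex Hilbert space with $\|F\|\le1$. There is a subspace $E$ with $\dim E\le CN^{m-1}$ such that*
$$\mathrm{dist}(F(u),E)\le C\big(\sqrt{v(u)}+2^{-N}\big)\qquad\text{for all }u\in B_A.$$

*Proof.* It suffices to prove the claim on a product neighborhood of each $(v_0,u_0)\in\mathcal V\times B_A$, with constants that depend on this pair but not on $v$, $F$ or $N$. Indeed, finitely many such neighborhoods cover $\mathcal V\times B_A$. For a given $v$, we then add the subspaces from those neighborhoods whose first factor contains $v$. In this proof, constants may depend on $(v_0,u_0)$.

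If $v_0(u_0)>0$, then $v(u)$ is bounded below on a neighborhood, and $E=\{0\}$ works.

Suppose that $v_0(u_0)=0$, and take the local form. Put $G(s)=F(s,t_v(s))$. By Cauchy's estimates, $F$ is $C$-Lipschitz on $Q$. So (10) gives, at real points,
$$\|F(s,t)-G(s)\|\le C\sqrt{v(s,t)}.\tag{11}$$

By Lemma 2, $h_{v_0}$ is not identically zero. After a real rotation, write $s=(s_1,s')$ so that $h_{v_0}(\cdot,0)$ has a zero of finite order $q$ at $0$. Choose $\rho<\rho_0$ such that it has no other zero in $|s_1|\le\rho$.

By continuity and Rouché's theorem, there are $\rho'>0$ and a smaller neighborhood of $v_0$ with the following property. For $v$ in this neighborhood and $\|s'\|_\infty\le2\rho'$, the function $h_v(\cdot,s')$ has modulus at least $c$ on $\rho/2\le|s_1|\le\rho$. It has exactly $q$ zeros, with multiplicity, in $|s_1|<\rho/2$.

Let $W(\cdot,s')$ be the monic polynomial with these zeros. Its coefficients are bounded. They are holomorphic in $s'$, because the power sums of the zeros are contour integrals of $s_1^j\,\partial_{s_1}h_v/h_v$. On $|s_1|=\rho$, we have $(\rho/2)^q\le|W|\le(3\rho/2)^q$. The maximum principle for $W/h_v$ then gives $|W|\le C|h_v|$ on the disc.

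For $|s_1|\le\rho/2$, Cauchy's formula can be written as
$$G(s)=\frac{W(s)}{2\pi i}\oint_{|\zeta|=\rho}\frac{G(\zeta,s')\,d\zeta}{W(\zeta,s')(\zeta-s_1)}+\frac1{2\pi i}\oint_{|\zeta|=\rho}\frac{G(\zeta,s')}{W(\zeta,s')}\,\frac{W(\zeta,s')-W(s_1,s')}{\zeta-s_1}\,d\zeta.$$
At real points, the first term has norm at most $Ch_v(s)\le Cv(s,t)\le C\sqrt{v(s,t)}$. The second term equals $\sum_{j<q}s_1^jG_j(s')$, where each $G_j$ is holomorphic and bounded by $C$ on $\|s'\|_\infty\le2\rho'$.

Truncate the Taylor series of each $G_j$ to degree less than $N$ in each of its $m-1$ variables. By Cauchy's estimates, the error is at most $C2^{-N}$ on $\|s'\|_\infty\le\rho'$. When $m=1$, the $G_j$ are constant vectors and there is no error. The retained coefficients span a space of dimension at most $qN^{m-1}$. Together with (11), this proves the local claim. $\square$

**Conclusion of the proof.** Apply Lemma 3 to the functions $v$ and $F$ of Section B.1, after dividing $F$ by its bound. Replace $E$ by the real span of the real and imaginary parts of its vectors. This at most doubles the dimension and does not increase the distance to a real vector.

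For $y=u+z\in B$, inequalities (6) and (9) give $\|\Phi(y)-F(u)\|\le2\sqrt{V(y)}$ and $v(u)\le V(y)$. This proves (3). $\square$

## C. Proofs of Theorems 2 and 3 and the Corollaries

### C.1. Proof of Theorem 2

Take $E$ from Proposition 1 with $N=\lceil\log_2n\rceil$. Put $D=\max\{1,\dim E\}\le C(\log n)^\kappa$. For $t\ge1/n$, let
$$Z_t=\sup_{\mathcal E(\mu)\le t}|\mathcal E(\mu)-\mathcal E_n(\mu)|.$$

Suppose that $\mathcal E(\mu)\le t$, and write $\int\Phi\,d(\mu-\mu^*)=b_1+b_2$ with $b_1\in E$ and $b_2\perp E$. By (3), Jensen's inequality and Lemma 1, we have $\|b_2\|\le C\sqrt t$. Since
$$f_\mu-f^*=\langle e(\cdot),b_1\rangle+\langle e(\cdot),b_2\rangle,$$
Lemma 1 also shows that the first summand has $L^2(\mathcal D)$-norm at most $C\sqrt t$.

Let $\sigma_i$ be independent uniform signs. The first summand lies in a fixed function space of dimension at most $D$. Expanding it in an orthonormal basis bounds its Rademacher average by $C\sqrt{tD/n}$. The second summand contributes at most
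$$C\sqrt t\ \mathbb E\Big\|\frac1n\sum_i\sigma_ie(X_i)\Big\|\le C\sqrt{t/n}.$$

By (4), the difference $\ell(x,\mu)-\ell(x,\mu^*)$ is a $C$-Lipschitz function of $f_\mu(x)-f^*(x)$ that vanishes at zero. Symmetrization and the contraction principle give $\mathbb EZ_t\le C\sqrt{tD/n}$.

These loss differences are bounded by $2r^2$, have variance at most $Ct$, and form a separable class in the supremum norm. Talagrand's inequality (Bousquet, 2002) therefore gives, with probability at least $1-e^{-x}$,
$$Z_t\le2\mathbb EZ_t+C\sqrt{tx/n}+Cx/n.$$

For $j\ge0$, apply this with
$$t_j=2^jK\,\frac{D+\log(2/\delta)}n,\qquad x_j=\log(2^{j+1}/\delta).$$
The failure probabilities sum to $\delta$, and both $D$ and $x_j$ are at most $nt_j/K$. For $K$ large enough, depending only on $r$, we obtain $Z_{t_j}\le t_j/4$ for every $j$. Taking the least $j$ with $\mathcal E(\mu)\le t_j$ gives $|\mathcal E(\mu)-\mathcal E_n(\mu)|\le\mathcal E(\mu)/2+t_0/4$. This is (2).

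Let $\Xi=\sup_\mu\{|\mathcal E(\mu)-\mathcal E_n(\mu)|-\mathcal E(\mu)/2\}\ge0$. Integrating the tail in (2) gives
$$\mathbb E\,\Xi\le C(\log n)^\kappa/n.\tag{12}$$
Since $\mathcal E_n(\hat\mu)\le0$,
$$\mathcal E(\hat\mu)\le\mathcal E(\hat\mu)-\mathcal E_n(\hat\mu)\le\tfrac12\mathcal E(\hat\mu)+\Xi.$$
Hence $\mathcal E(\hat\mu)\le2\Xi$, and the middle expression is also at most $2\Xi$. Its expectation is $\mathrm{gen}(n,\mathcal D)$, because $\mathbb EL_n(\mu^*)=L(\mu^*)$. $\square$

### C.2. Proof of Theorem 3

By (9), $\mathcal M$ is the graph of the analytic map $z(\cdot)$ over $M_v$. Lemma 2 gives $d_*(\mathcal D)\le m-1$.

For the second claim, fix $\mathcal D$ and allow constants to depend on it. We use two results on real-analytic sets (Bierstone & Milman, 1988, Theorems 6.4 and 0.1):

- *Łojasiewicz's inequality.* For some integer $q\ge1$, we have $V(y)\ge c\,\mathrm{dist}(y,\mathcal M)^{2q}$ on $B$.
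- *Uniformization.* The compact set $\mathcal M$ is the image of a compact real-analytic manifold of dimension $d_*$ under a real-analytic map $\psi$.

Expand $\Phi(y)$ at a nearest point $y_0\in\mathcal M$. Up to an error $C\|y-y_0\|^q\le C\sqrt{V(y)}$, it is a combination, with bounded coefficients, of the vectors $\partial^\alpha\Phi(y_0)$ with $|\alpha|<q$.

Cover the uniformizing manifold by finitely many coordinate cubes such that every $\partial^\alpha\Phi\circ\psi$ extends holomorphically to the polydisc of twice the radius. Taylor truncation, as in Lemma 3, approximates all these maps within $C2^{-N}$ in a space of dimension at most $CN^{d_*}$. Thus (3) holds with $d_*$ in place of $\kappa$, and Section C.1 applies unchanged. $\square$

### C.3. Proofs of the corollaries

*Corollary 1.* By the definition of $\Xi$, we have $\mathcal E(\mu_{\hat w})\le2\mathcal E_n(\mu_{\hat w})+2\Xi$. For any fixed $w\in\mathcal W$, inequality (1) gives
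$$L_n(\mu_{\hat w})\le\frac1n\sum_i\ell_{\rm vae}(X_i,w)+\eta.$$
Take expectations and use (12). $\square$

*Corollary 2(a).* Let $q_\mu$ be the exact posterior. The chain rule for KL divergence and (1) give
$$L(\mu)=\tfrac12\mathbb E\|X-Y\|^2+\mathbb E\,\mathrm{KL}(q_\mu(\cdot\mid X)\|\bar\mu)+\mathrm{KL}(\bar\mu\|\mu)\ge L(\bar\mu)+\mathrm{KL}(\bar\mu\|\mu).$$
Hence $\mathrm{KL}(\bar\mu\|\mu)\le\mathcal E(\mu)$. By Pinsker's inequality, $Y$ can be coupled with $Y'\sim\mu$ so that $\Pr(Y\ne Y')\le\sqrt{\mathcal E(\mu)/2}$. Now use $\|X-Y'\|^2\le\|X-Y\|^2+4r^2\mathbf 1\{Y\ne Y'\}$, Theorem 2 and Jensen's inequality. $\square$

*Corollary 2(b).* Take $E$ from Proposition 1. By Carathéodory's theorem, there is a probability measure $\mu$ on $\mathcal M$ with at most $\dim E+1$ atoms such that $\int\Phi\,d(\mu-\mu^*)\perp E$. Since $V=0$ on $\mathcal M$, inequality (3) bounds the norm of this vector by $C2^{-N}$. By (4), the two losses differ by at most $C2^{-N}$ on $B$. Choose $N=\lceil\log_2(C/\varepsilon)\rceil$. $\square$

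## D. Proof of Theorem 4

### D.1. The bound $c/n$

Let $d=1$, $x_0=\min\{r,1\}$ and $\delta=1/(4\sqrt n)$. Let $\mathcal D_\pm$ put mass $(1\pm\delta)/2$ on $x_0$ and the rest on $-x_0$. Let $\mathcal D_0$ be their average.

Since $\cosh(x_0y)e^{-y^2/2}\le1$, Jensen's inequality gives $\mathbb E_{\mathcal D_0}[-\log f_\mu]\ge0$ for every $\mu$. The point mass at $\pm x_0\delta$ achieves $\mathbb E_{\mathcal D_\pm}[-\log f]=-x_0^2\delta^2/2$. So the two excess losses of any $\mu$ sum to at least $x_0^2\delta^2$.

We have $n\,\mathrm{KL}(\mathcal D_+\|\mathcal D_-)\le4n\delta^2=1/4$. The two sample laws are thus within total variation $1/2$, and one of the expected excess losses is at least $x_0^2\delta^2/4$.

This proves the theorem for $r^2\le2$. After adjusting $c$, it also covers any bounded range of $n$. From now on, $b:=\lceil r^2\rceil-1\ge2$ and $n$ is large. Note that $\kappa_-=b-1$.

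### D.2. A bent sphere

Let $\sigma$ be the uniform probability measure on the unit sphere $\mathbb S\subset\mathbb R^b$. Let $P_j$ be the corresponding Gegenbauer polynomials, normalized by $P_j(1)=1$. For continuous $\varphi$ on $[-1,1]$, write $\varphi_j$ for its coefficient on $P_j$. We use four standard facts (Atkinson & Han, 2012; Schoenberg, 1942).

1. The spherical harmonics of degree $j\ge1$ form a space of dimension $N_j\asymp j^{b-2}$. An orthonormal basis satisfies $\sum_iY_i(\theta)Y_i(\theta')=N_jP_j(\theta\cdot\theta')$.
2. The kernel $\varphi(\theta\cdot\theta')$ acts on this space with eigenvalue $\varphi_j/N_j$.
3. Functions with nonnegative coefficients are closed under sums, products and uniform limits.
4. The leading coefficient of $P_j$ is of order $2^jj^{-(b-2)/2}$. Consequently, for $i,i'\ge1$, the coefficient of $P_{i+i'}$ in $P_iP_{i'}$ is at least $c(i+i')^{-(b-2)}$.

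Fix $J\ge1$. Let $Y_1,\dots,Y_D$ be real orthonormal harmonics spanning degrees $1,\dots,J$, and let $j(i)$ be the degree of $Y_i$. Then $D\asymp J^{b-1}$. Set $\alpha^2=(r^2+b)/2$ and $\epsilon^2=(r^2-b)/2\in(0,\frac12]$. Define
$$\psi_i(\theta)=\frac{Y_i(\theta)}{\sqrt{j(i)(j(i)+1)N_{j(i)}}},\qquad x(\theta)=(\alpha\theta,\epsilon\psi(\theta))\in\mathbb R^{b+D}.$$
Fact 1 gives $\|\psi\|\le1$, so $x(\theta)\in B$. All constants below are independent of $J$.

The function $U(y)=-\log\int k(x(\theta),y)\,\sigma(d\theta)$ is coercive. Let $y_0=(u_0,z_0)$ be a global minimizer, and let $\mathbb E_y$ denote expectation under the tilt of $\sigma$ by $e^{x(\theta)\cdot y}$. As in (5), the optimality conditions give
$$u_0=\alpha\,\mathbb E_{y_0}\theta,\qquad z_0=\epsilon\,\mathbb E_{y_0}\psi,\qquad \mathrm{Cov}_{y_0}(\alpha\theta)\preceq I_b.$$
In particular, $\|y_0\|\le r$. Taking the trace gives $\alpha^2-\|u_0\|^2\le b$. Thus $u_0=\rho\theta_0$ for some $\theta_0\in\mathbb S$ and $\rho\ge\epsilon$.

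**Lemma 4.** *The density of the tilt by $y_0$ is $K(\theta\cdot\theta_0)$ for a continuous function $K$ satisfying $K_j/N_j\ge e^{-C_*j}$ for $1\le j\le J$. Here $C_*>0$ depends only on $r$.*

*Proof.* The map $z\mapsto\epsilon\,\mathbb E_{(u_0,z)}\psi$ has derivative $\epsilon^2\mathrm{Cov}(\psi)$, so it is a $\frac12$-contraction of $\mathbb R^D$. Hence $z_0$ is the limit of its iterates from $z=0$.

Suppose that at one iterate the exponent $x(\theta)\cdot(u_0,z)$ equals $h(\theta\cdot\theta_0)$, where $h$ has nonnegative coefficients. This holds at $z=0$. By Fact 3, the tilted density $K=e^h/\int e^{h(\theta\cdot\theta_0)}d\sigma$ has nonnegative coefficients. By Facts 1 and 2, the next exponent is again of this form. It is given by the right side of
$$h=\alpha\rho P_1+\epsilon^2\sum_{j=1}^J\frac{K_j}{j(j+1)N_j}P_j.\tag{13}$$
In the limit, (13) holds as an identity, and all coefficients are nonnegative.

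The normalizing integral is at most $e^{r^2}$. Expanding $e^h$ therefore gives
$$K_j\ge e^{-r^2}\big(h_j+\tfrac12(h^2)_j\big).$$
In particular, $K_1\ge c$. For $2\le j\le J$, put $i=\lfloor j/2\rfloor$ and $i'=\lceil j/2\rceil$. By (13) and Fact 4,
$$K_j\ge j^{-C_2}K_iK_{i'}$$
for some $C_2>0$.

We have $\sqrt i+\sqrt{i'}\ge\frac43\sqrt j$ and $\log j\le\sqrt j$. Induction then yields $-\log K_j\le C_3j-3C_2\sqrt j$, where $C_3$ is chosen to cover $j=1$. Since $N_j$ grows polynomially, the lemma follows. $\square$

### D.3. A family with known optima

The orthogonal group of $\mathbb R^b$ acts orthogonally on $\mathbb R^{b+D}$, compatibly with $x(\cdot)$, and leaves $U$ invariant. Hence, for every $\vartheta\in\mathbb S$, the point
$$y(\vartheta)=\int x(\theta)K(\theta\cdot\vartheta)\,\sigma(d\theta)$$
is a global minimizer of $U$. It satisfies $e^{U(y_0)}k(x(\theta),y(\vartheta))=K(\theta\cdot\vartheta)$.

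For any probability measure $\mu$ on $\mathbb R^{b+D}$, define $\pi_\mu(\theta)=e^{U(y_0)}f_\mu(x(\theta))$. Since $y_0$ minimizes $U$ and $U(0)=0$,
$$\int\pi_\mu\,d\sigma\le1,\qquad 0<\pi_\mu\le e^{r^2/2}.\tag{14}$$

Take $J=\lfloor(\log n)/(4C_*)\rfloor$ and $\delta=1/(4\sqrt n)$, and put $\lambda_i=K_{j(i)}/N_{j(i)}\ge n^{-1/4}$. For $\omega\in\{\pm1\}^D$, let $\mu_\omega$ be the pushforward under $y(\cdot)$ of
$$\Big(1+\delta\sum_i\omega_iY_i/\lambda_i\Big)\sigma.$$
Fact 1 gives $\sum_iY_i^2=D$, so $\sum_i|Y_i|\le D$. For large $n$, the perturbation has modulus at most $\delta Dn^{1/4}\le1/2$. Thus $\mu_\omega$ is a probability measure. By Fact 2,
$$\pi_\omega:=\pi_{\mu_\omega}=1+\delta\sum_i\omega_iY_i\in[\tfrac12,\tfrac32].$$

Let $\mathcal D_\omega$ be the pushforward of $\pi_\omega\sigma$ under $x(\cdot)$. Under $\mathcal D_\omega$, every $\mu$ satisfies
$$L(\mu)-L(\mu_\omega)=\int\pi_\omega\log\frac{\pi_\omega}{\pi_\mu}\,d\sigma\ \ge\ \int(\sqrt{\pi_\omega}-\sqrt{\pi_\mu})^2d\sigma\ \ge\ c\,\|\pi_\omega-\pi_\mu\|_{L^2(\sigma)}^2.\tag{15}$$
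Here we used (14) and the inequality $s\log(s/t)-s+t\ge(\sqrt s-\sqrt t)^2$. In particular, $\mu_\omega$ is optimal for $\mathcal D_\omega$, and the latent set contains the $(b-1)$-dimensional sphere $y(\mathbb S)$.

We finish with Assouad's argument. If $\omega$ and $\omega'$ differ in one coordinate, then
$$\mathrm{KL}(\mathcal D_\omega\|\mathcal D_{\omega'})\le\int\frac{(\pi_\omega-\pi_{\omega'})^2}{\pi_{\omega'}}\,d\sigma\le8\delta^2=\frac1{2n}.$$
By Pinsker's inequality, the two sample laws are within total variation $1/2$. For uniform $\omega$, any estimate of $\omega_i$ therefore errs with probability at least $1/4$.

Estimate $\omega_i$ by the sign of $\int\pi_{\tilde\mu}Y_i\,d\sigma$. By Bessel's inequality, each error contributes at least $\delta^2$ to the squared norm in (15). Hence some $\omega$ satisfies
$$\mathbb E\,\mathcal E(\tilde\mu)\ge c\,\delta^2D\ge c\,\frac{(\log n)^{b-1}}n.$$
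The ambient dimension is $b+D\le C(\log n)^{b-1}$, which completes the proof. $\square$
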